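# Counterexample-Guided Repair of Neural Networks Terminates on Rough Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexample-guided repair terminates for linear models because their most-violating counterexamples can be found among finitely many vertices. We ask which specifications provide such a finite set for all neural networks at once. For properties with an input-dependent threshold, we give a necessary and sufficient condition. We prove that almost every continuous threshold meets it, on every compact input set and in every dimension. Repair with bounded parameters then terminates exactly, whatever the architecture and the objective. Rough thresholds of this kind arise in learned indices. There, we bound the expected number of counterexamples independently of the number of keys, and we derive the exact limiting probability that a linear model can be repaired.

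## 1 Introduction

A neural network that fails verification has to be modified before it can be deployed with a guarantee. Counterexample-guided repair does this in a loop. A verifier supplies a violating input, and the network is retrained subject to all inputs supplied so far. The guarantee is only obtained if the loop stops.

Boetius, Leue and Sutter (2023) prove that it stops for linear models and single neurons. Their argument confines the most-violating counterexamples to the vertices of the input set, so it works for every objective. They also identify the obstacle to extending it: for a general network, the most-violating counterexample can lie anywhere and can move with the parameters.

Their results restrict the model. In this paper, we leave the model free and ask about the specification:

> *For which specifications does repair terminate for every neural network and every objective?*

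We study properties that require a network's score to exceed a threshold $b(x)$. One might expect that hardly any threshold qualifies when the input set is infinite. In fact, almost every continuous threshold does. A typical continuous function is so jagged that subtracting a function with a given Lipschitz constant can move its maximiser to only finitely many places. These places take over the role of the vertices.

Constant thresholds belong to the exceptional set, so we do not obtain termination for adversarial robustness. Rough thresholds come from data. An example is the learned index benchmark of Boetius et al., whose specification approaches a tube around a Brownian path.

Our main contributions are:

1. We characterise the thresholds for which all runs with bounded parameters terminate.
2. We prove that almost every continuous threshold has this property. The proof rests on an exact identity for the expected number of possible counterexamples.
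3. For learned indices on random keys, we bound this number independently of the number of keys.
4. We determine the limiting success rate of exact repair for linear index models.

## 2 Related Work

**Termination of Repair.** Counterexample-guided repair is an instance of the method of Blankenship and Falk (1976). If small violations are tolerated, Lipschitz continuity and compactness give termination by a packing argument (Mutapcic and Boyd, 2009). That bound diverges as the tolerance tends to zero. Exact termination is known for the model classes of Boetius et al. (2023), and for controller repair under finiteness assumptions (Kresse et al., 2026). We allow no tolerance, arbitrary architectures and infinite input sets.

**Maximisers of Random Functions.** Groeneboom (1983) describes the maximisers of Brownian motion under linear drifts. Abramson and Evans (2014) study the points where a Lévy process touches its Lipschitz minorant, which are our vertices up to sign. Finiteness for one-dimensional Brownian motion is essentially their result, and our proof of Theorem 5.1 is a discrete counterpart of their fluctuation-theoretic approach. That approach needs independent increments and one input dimension. We remove both restrictions for Gaussian fields, using two ideas from the study of persistence probabilities: summing over the location of the maximum (Molchan, 1999) and removing a drift by a Cameron–Martin shift (Aurzada and Dereich, 2013).

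**Learned Indices.** Learned indices were introduced by Kraska et al. (2018) and repaired by Tan et al. (2021). Ferragina et al. (2020) and Qin et al. (2025) estimate how many random keys a line can cover by analysing lines of prescribed slope. For a Brownian bridge, the uniform error of the zero function follows Kolmogorov's law, and optimising the intercept leads to Kuiper's law. Repair optimises the slope as well. Creutzig et al. (2007) bound the tails of the resulting error. To our knowledge, its distribution has not been determined before.

## 3 Preliminaries and Problem Statement

### 3.1 Specifications

**Definition 3.1 (Threshold Property).** A *threshold property* consists of a non-empty compact set $\mathcal X\subset\mathbb R^n$, a satisfaction function $f_{\rm Sat}$ and a continuous *threshold* $b:\mathcal X\to\mathbb R$. A network satisfies it if
$$g_\theta(x):=f_{\rm Sat}(\mathrm{net}_\theta(x))\ge b(x)\qquad\text{for all }x\in\mathcal X .$$

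The properties of Boetius et al. have $b=0$. An error bound $|\mathrm{net}_\theta(x)-y(x)|\le\varepsilon$ is a pair of properties with thresholds $y-\varepsilon$ and $-y-\varepsilon$. We assume that $f_{\rm Sat}$ and all activations are locally Lipschitz. We write $|\cdot|$ for the Euclidean norm and for cardinality.

### 3.2 Counterexample-Guided Repair

The repair problem is to minimise an objective $J$ over those $\theta\in\Theta\subseteq\mathbb R^p$ that satisfy the property.

> **Algorithm 1.** Start with $\mathcal C=\emptyset$ and repeat:
> 1. Let $\theta$ be a local or global minimiser of $J$ on $\Theta$, subject to $g_\theta\ge b$ on $\mathcal C$. Stop if these constraints are infeasible.
> 2. Let $x$ be a global maximiser of $b-g_\theta$ on $\mathcal X$.
> 3. If $g_\theta(x)\ge b(x)$, return $\theta$. Otherwise, add the counterexample $x$ to $\mathcal C$.

We assume that step 1 has a minimiser whenever it is feasible. With several properties, each iteration adds a most-violating counterexample for at least one violated property. A returned $\theta$ is a local or global minimiser of the repair problem, according to step 1 (Boetius et al., 2023, Proposition 4.1).

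A run is *bounded* if its parameters stay in a bounded set. This holds if $\Theta$ is bounded. It also holds if repair is feasible, step 1 is global and $J$ has bounded sublevel sets, as with weight decay on all parameters. A run is *$\alpha$-Lipschitz* if every $g_\theta$ that it visits is $\alpha$-Lipschitz on $\mathcal X$. Every bounded run is $\alpha$-Lipschitz for some $\alpha$.

**Definition 3.2 (Universal Termination).** A threshold is *universally terminating* if every bounded run terminates, for every architecture and all $f_{\rm Sat}$, $\Theta$ and $J$.

Our problem is to determine which thresholds are universally terminating.

### 3.3 Random Thresholds

We use "almost every" in the sense of prevalence (Hunt et al., 1992). A Borel set $S\subseteq C(\mathcal X)$ contains *almost every* continuous function if there is a random continuous function $Z$ such that, for each fixed $b_0\in C(\mathcal X)$, almost surely $b_0+Z\in S$.

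Our $Z$ is the *fractional Brownian field* of index $H\in(0,1)$. This is the continuous centred Gaussian field on $\mathbb R^n$ with $Z(0)=0$ and $\mathbb E(Z(x)-Z(y))^2=|x-y|^{2H}$. Its paths are locally Hölder continuous of every order below $H$.

## 4 Termination Results for Algorithm 1

We first reduce termination to counting certain points of the threshold. We then count these points for random thresholds. Appendix A contains the full proofs.

### 4.1 The Vertices of a Threshold

**Definition 4.1 (Vertex).** For $\alpha>0$, the set of *$\alpha$-vertices* of $b$ is
$$V_\alpha(b)=\{t\in\mathcal X:\ b(x)\le b(t)+\alpha|x-t|\ \text{ for all }x\in\mathcal X\}.$$

**Theorem 4.2 (Vertex Criterion).** *A threshold $b$ is universally terminating if and only if $V_\alpha(b)$ is finite for every $\alpha$. More precisely:*

*(a) An $\alpha$-Lipschitz run collects at most $|V_\alpha(b)|$ counterexamples.*

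*(b) For every $\alpha'>\alpha$, some feasible repair problem for a ReLU network with $2n$ hidden neurons has a bounded, $\alpha'\sqrt n$-Lipschitz run that collects all of $V_\alpha(b)$ if this set is finite, and does not terminate otherwise.*

*Proof Idea.* Every maximiser of $b-g_\theta$ is a vertex, and none is collected twice. Conversely, a cone with its tip just below a vertex violates the property only near that vertex. See Appendix A.1.

If $b$ is Lipschitz, then $V_\alpha(b)=\mathcal X$ for large $\alpha$. Hence no Lipschitz threshold on an infinite input set is universally terminating.

### 4.2 Counting Vertices

The next lemma applies to any compact metric space, with the metric $\rho$ replacing the Euclidean distance in Definition 4.1.

**Lemma 4.3 (Counting Identity).** *Let $b$ and $\xi$ be jointly Gaussian processes with continuous paths on a compact metric space $(\mathcal X,\rho)$. Suppose that $\xi$ is centred, has variance function $v$, and satisfies*
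$$\operatorname{Cov}\big(\xi_t,\ b(x)-b(y)\big)=\rho(y,t)-\rho(x,t)\qquad\text{for all }t,x,y. \tag{1}$$
*Then $b$ almost surely has a unique maximiser $\tau$, and*
$$\mathbb E|V_\alpha(b)|=\mathbb E\exp\big(\alpha\xi_\tau-\tfrac12\alpha^2v(\tau)\big)<\infty .$$

*Proof Idea.* A point $t$ is a vertex exactly when it maximises $b-\alpha\rho(\cdot,t)$. By (1), a change of measure removes the cone $\alpha\rho(\cdot,t)$. The events "$t$ maximises $b$" that remain are disjoint, so they can be summed over $t$. See Appendix A.2.

**Example 1 (Brownian Threshold).** Let $b=B$ be Brownian motion on $[0,1]$. The process $\xi_t=2B_t-B_1$ has variance one and satisfies $\operatorname{Cov}(\xi_t,B_x)=t-|x-t|$. By the reflection principle, $\xi_\tau=2\max B-B_1$ has density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $(0,\infty)$. Therefore
$$\mathbb E|V_\alpha(B)|=(1+\alpha^2)\big(1+\operatorname{erf}(\alpha/\sqrt2)\big)+\sqrt{2/\pi}\,\alpha e^{-\alpha^2/2}.$$
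This expression is continuous in $\alpha$. By Theorem 4.2, it is thus exactly the expected number of counterexamples in the longest $\alpha$-Lipschitz run. It grows like $2\alpha^2$.

### 4.3 Termination for Almost Every Threshold

After rescaling the inputs, we may assume $\mathcal X\subseteq[0,1]^n$.

**Theorem 4.4 (Termination for Rough Thresholds).** *Let $b=b_0+\delta Z$, where $b_0\in C(\mathcal X)$ is arbitrary, $\delta>0$, and $Z$ is a fractional Brownian field of index $H\in(0,1)$. Then*
$$\mathbb E|V_\alpha(b)|\le C_{n,H}\left\lceil(\alpha/\delta)^{1/(1-H)}\right\rceil^{n}. \tag{2}$$
*Consequently, almost every continuous threshold is universally terminating. For $b_0=0$ and $\mathcal X=[0,1]^n$, we also have $\mathbb E|V_\alpha(b)|\ge c_{n,H}(\alpha/\delta)^{n/(1-H)}$ with $c_{n,H}>0$.*

*Proof Idea.* We solve (1) in the Fourier domain. The solution $\xi$ is as regular as a fractional Brownian field of index $1-H$, so it is continuous. Lemma 4.3 bounds the number of vertices in each small cube, and self-similarity gives the exponent. See Appendix A.3.

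One null set serves all networks and objectives, so these may be chosen after seeing the threshold. The regularity range is sharp: every Hölder exponent below one is possible, and exponent one is not. The table summarises the results for bounded runs on infinite compact input sets.

| Threshold | Model | Termination for every objective |
|---|---|---|
| Constant, linear specification | Linear model | Yes (Boetius et al., 2023) |
| Almost every continuous function | Any neural network | Yes (Theorem 4.4) |
| Any Lipschitz function | ReLU network | No (Theorem 4.2) |

## 5 Repairing Learned Indices

Let the keys $\kappa_1<\dots<\kappa_N$ be a sorted sample of $N$ independent uniform points in $[0,1]$. An index model has to predict the position of each key:
$$|\mathrm{net}_\theta(\kappa_i)-i|\le\varepsilon\qquad(1\le i\le N). \tag{3}$$
Tan et al. (2021) also constrain the inputs between neighbouring keys. For linear models on $[\kappa_1,\kappa_N]$, that version lies between (3) with $\varepsilon-1$ and (3) with $\varepsilon$, so Theorem 5.2 covers it too.

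### 5.1 The Number of Counterexamples

Counting the constraints in (3) bounds the number of counterexamples by $2N$. Roughness gives much more. The positions deviate from $N\kappa_i$ on the scale $\sqrt N$, so we measure slopes on this scale.

**Theorem 5.1 (Counterexamples for Random Keys).** *For every $\alpha>0$, there is a function $M_\alpha$ of the keys with $\mathbb EM_\alpha\le355(\alpha+3)^2$ and the following property. For every $\varepsilon$, architecture and objective, a run on (3) collects at most $M_\alpha$ counterexamples, provided that $\mathrm{net}_\theta(x)-Nx$ is $\alpha\sqrt N$-Lipschitz throughout.*

*Proof Idea.* A key is a vertex only if two random walks stay on one side of a line. An identity of Sparre Andersen sums these probabilities. See Appendix A.4.

For linear regression with mean squared error, the slope condition takes care of itself. If repair is feasible, every iterate has mean squared error at most $\varepsilon^2$. Its slope then differs from $N$ by at most $(\varepsilon+\max_i|i-N\kappa_i|)/s$, where $s\to1/\sqrt{12}$ is the standard deviation of the keys. For $\varepsilon=O(\sqrt N)$, the number of counterexamples on feasible instances is therefore bounded in probability as $N\to\infty$.

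### 5.2 The Success Rate for Linear Regression Models

The quadratic programming algorithm of Boetius et al. succeeds exactly when some line satisfies (3). We now compute how often this happens. Let $E_1(x)=\int_x^\infty e^{-t}\,dt/t$ and
$$\Gamma_m(w)=\frac23\Big(8m+4-\frac{m-1}{mw^2}\Big)e^{-2mw^2}-4mE_1(2mw^2),\qquad \Delta_m(w)=\frac{1+mw^2}{3m^2w^2}\,e^{-2mw^2}.$$

**Theorem 5.2 (Success Law).** *As $N\to\infty$, uniformly in $\varepsilon>0$,*
$$\mathbb P\big(\text{some linear model satisfies (3)}\big)=F(2\varepsilon/\sqrt N)+o(1),$$
*where*
$$F(w)=1-\sum_{k\ge1}\Big[\Gamma_{k^2}(w)-\Gamma_{k(k+1)}(w)-\Delta_{k(k+1)}(w)\Big]. \tag{4}$$
*The function $F$ is the distribution function of the vertical width of the narrowest slanted strip containing a Brownian path on $[0,1]$. In particular, $1-F(w)\sim8e^{-2w^2}$ as $w\to\infty$.*

*Proof Idea.* The feasible slopes form an interval, so the probability of feasibility is the expected number of its right endpoints. We count these in the manner of the Kac–Rice formula and integrate out the slope by a change of measure. See Appendix A.5.

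| $w$ | 0.8 | 1.0 | 1.2 | 1.5 | 2.0 |
|---|---|---|---|---|---|
| $F(w)$ | 0.055 | 0.318 | 0.650 | 0.921 | 0.997 |

For blocks of 19,000 keys, (4) gives 89.6% at $\varepsilon=100$ and 99.9% at $\varepsilon=150$. Boetius et al. observe 72% and 97%. Their keys are integers, and their specifications also include keys misrouted by a first-stage network. Our figures describe an ideal first stage, and we have not established what causes the gap.

## 6 Conclusion

The vertex argument for termination extends to all neural networks once the vertices are taken from the specification. Finiteness of the vertex sets is necessary and sufficient for universal termination, and it holds for almost every continuous threshold. For learned indices, the same effect keeps the number of counterexamples bounded as the dataset grows, and the success rate of linear repair follows an explicit law.

**Future Work.** The bound (2) is exponential in the input dimension and is attained, up to constants, by adversarial repair problems. Fixed architectures with common losses may need far fewer counterexamples. Our proofs also require most-violating counterexamples, and we do not know how far this can be relaxed.

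## A Proofs

We repeatedly use one observation, valid in any metric space:

$(\star)$ If $f$ is $\alpha$-Lipschitz, every maximiser $t$ of $b-f$ is an $\alpha$-vertex of $b$.

Indeed, $b(x)\le b(t)+f(x)-f(t)\le b(t)+\alpha\rho(x,t)$.

By compactness, the thresholds having $m$ vertices at mutual distances at least $1/j$ form a closed set. Hence $|V_\alpha(b)|$ is a Borel function of $b$.

### A.1 Theorem 4.2

**(a)** By $(\star)$, every counterexample lies in $V_\alpha(b)$. Later iterates satisfy the property at that point, so it is not collected again.

**(b)** If $V_\alpha(b)$ is finite, list it as $t_1,t_2,\dots$ and put $t_\infty=t_1$. Otherwise, choose distinct vertices $t_j\to t_\infty$. The limit is a vertex because $V_\alpha(b)$ is closed. Define
$$\eta_j=\min\Big\{\frac1j,\ (\alpha'-\alpha)\min_{i<j}|t_i-t_j|\Big\}>0,\qquad\eta_\infty=0,$$
$$f_j(x)=b(t_j)-\eta_j+\alpha'\|x-t_j\|_1 .$$
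Each $f_j$ is an $\alpha'\sqrt n$-Lipschitz ReLU network with $2n$ hidden neurons. Its parameter vector $\theta_j$ is an affine function of $(t_j,\,b(t_j)-\eta_j)$. Let $\Theta$ be the compact set of all $\theta_j$, including $\theta_\infty$. Put $J(\theta_j)=-1/j$ and $J(\theta_\infty)=0$, and let $f_{\rm Sat}$ be the identity.

Since $t_j$ is a vertex,
$$f_j(x)-b(x)\ge-\eta_j+(\alpha'-\alpha)|x-t_j|,$$
with equality at $t_j$. So $f_\infty$ satisfies the property. For finite $j$, the network $f_j$ satisfies it at $t_1,\dots,t_{j-1}$ and has $t_j$ as its unique most-violating counterexample. By induction, the run with global minimisers selects $\theta_j$ and collects $t_j$ in iteration $j$.

The stated equivalence follows from (a) and (b). ∎

### A.2 Lemma 4.3

For $x\ne y$, the increment $b(x)-b(y)$ has covariance $\rho(x,y)>0$ with $\xi_x$, so it has positive variance. A continuous Gaussian process on a compact metric space whose increments all have positive variance almost surely has a unique maximiser (Kim and Pollard, 1990, Lemma 2.6). This covers $b$, its restrictions to finite sets, and its shifts by fixed continuous functions.

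Put $D^\alpha_t=\exp(\alpha\xi_t-\alpha^2v(t)/2)$. This is continuous in $(\alpha,t)$ and at most $\exp(\alpha\sup|\xi|)$, which is integrable by Fernique's theorem. Weighting the probability measure by $D_t^\alpha$ adds $\alpha\operatorname{Cov}(\xi_t,b(\cdot))$ to the mean of $b$ and preserves its covariance. By (1), the added function is $-\alpha\rho(\cdot,t)$ plus a constant. Hence, for compact $A\subseteq\mathcal X$ and Borel $U$,
$$\mathbb P\Big(\operatorname*{arg\,max}_A\big(b-\alpha\rho(\cdot,t)\big)\in U\Big)=\mathbb E\big[D^\alpha_t\,\mathbf 1\{\tau_A\in U\}\big], \tag{5}$$
where $\tau_A$ maximises $b$ on $A$.

**Upper bound.** For finite $A$, take $U=\{t\}$ in (5) and sum over $t\in A$. This gives
$$\mathbb E|V_\alpha(b|_A)|=\mathbb ED^\alpha_{\tau_A}.$$
Let $A_1\subseteq A_2\subseteq\dots$ be finite sets with dense union, and fix $\alpha'>\alpha$.

Each $t\in V_\alpha(b)$ is the unique maximiser of $b-\alpha'\rho(\cdot,t)$ on $\mathcal X$. The maximisers of this function on $A_k$ therefore converge to $t$. By $(\star)$, they lie in $V_{\alpha'}(b|_{A_k})$. Applying this to any finite set of vertices shows
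$$|V_\alpha(b)|\le\liminf_k|V_{\alpha'}(b|_{A_k})| .$$
Also $\tau_{A_k}\to\tau$ almost surely. Fatou's lemma and dominated convergence give $\mathbb E|V_\alpha(b)|\le\mathbb ED^{\alpha'}_\tau$. Now let $\alpha'\downarrow\alpha$.

**Lower bound.** Partition $\mathcal X$ into finitely many Borel cells $U_j$ and choose $t_j\in U_j$. Let $s_j$ maximise $b-\alpha\rho(\cdot,t_j)$ on $\mathcal X$. By $(\star)$, the points $s_j$ with $s_j\in U_j$ are distinct vertices. So (5) gives
$$\mathbb E|V_\alpha(b)|\ge\sum_j\mathbb E\big[D^\alpha_{t_j}\mathbf 1\{\tau\in U_j\}\big].$$
As the cell diameters tend to zero, the right side converges to $\mathbb ED^\alpha_\tau$. ∎

### A.3 Theorem 4.4

**Constructing $\xi$.** Let $W_1,W_2$ be independent white noises on $\mathbb R^n$. With $s(\omega)=c|\omega|^{-n/2-H}$ for a suitable constant $c$, we can realise $Z$ as
$$Z(x)=\int s(\omega)\big[(\cos(x\cdot\omega)-1)\,dW_1+\sin(x\cdot\omega)\,dW_2\big].$$
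Let $p(\omega)=c_n(1+|\omega|^2)^{-(n+1)/2}$ be the Cauchy density, whose characteristic function is $e^{-|x|}$. Define
$$\xi_t=\int\frac{p(\omega)}{s(\omega)}\big[\cos(t\cdot\omega)\,dW_1+\sin(t\cdot\omega)\,dW_2\big].$$
The function $(p/s)^2$ is bounded and at most $C|\omega|^{-n-2(1-H)}$. Since $0<H<1$, it is integrable, and
$$\mathbb E(\xi_t-\xi_u)^2\le2C\int\frac{1-\cos((t-u)\cdot\omega)}{|\omega|^{n+2(1-H)}}\,d\omega=C'|t-u|^{2(1-H)} .$$
By Kolmogorov's criterion, $\xi$ has a continuous version. Moreover,
$$\operatorname{Cov}(\xi_t,Z(x))=e^{-|x-t|}-e^{-|t|}.$$
Thus (1) holds for $b_0+Z$ and the metric $\rho(x,y)=1-e^{-|x-y|}$.

**The unit scale.** On $[0,1]^n$, we have $|x-y|\le(1+\sqrt n)\rho(x,y)$. A Euclidean $1$-vertex is therefore a $(1+\sqrt n)$-vertex for $\rho$. Lemma 4.3 yields
$$\mathbb E|V_1(b_0+Z)|\le C_{n,H}:=\mathbb E\exp\Big((1+\sqrt n)\sup_{[0,1]^n}|\xi|\Big) \tag{6}$$
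for every compact $\mathcal X\subseteq[0,1]^n$ and every $b_0$.

**Rescaling.** Divide $[0,1]^n$ into closed cubes of side $\ell=1/\lceil(\alpha/\delta)^{1/(1-H)}\rceil$. A vertex of $b$ in a cube $Q$ is also a vertex of $b|_{\mathcal X\cap Q}$. If $z$ is the lowest corner of $Q$, then $\ell^{-H}(Z(z+\ell\,\cdot)-Z(z))$ has the law of $Z$.

Mapping $Q$ to the unit cube and dividing $b$ by $\delta\ell^H$ turns the slope $\alpha$ into $\alpha\ell^{1-H}/\delta\le1$. Additive constants do not affect vertices, so (6) applies in each cube. Summing gives (2).

Almost surely, $V_\alpha(b)$ is then finite for all integers $\alpha$, and hence for all $\alpha$. Theorem 4.2 gives universal termination.

**Lower bound.** Let $b_0=0$, $\mathcal X=[0,1]^n$ and now $\ell=(\delta/\alpha)^{1/(1-H)}$. By self-similarity and Markov's inequality,
$$\mathbb P\big(Z(u)\ge|u|\text{ for some }|u|\ge2^K\big)\le\sum_{j\ge K}2^{(j+1)H-j}\ \mathbb E\sup_{|u|\le1}Z(u)\le\tfrac12$$
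for a sufficiently large $K=K(n,H)$.

Fix $t\in\mathcal X$. A maximiser $x$ of $b-\alpha|\cdot-t|$ is a vertex and satisfies $\delta(Z(x)-Z(t))\ge\alpha|x-t|$. After rescaling by $\ell$, the last display shows that $|x-t|<2^K\ell$ with probability at least $1/2$. Letting $t$ range over a grid of spacing $2^{K+1}\ell$ gives $\mathbb E|V_\alpha(b)|\ge\frac12(2^{K+1}\ell)^{-n}$. ∎

### A.4 Theorem 5.1

Define $b(\kappa_i)=i-N\kappa_i$ on the set of keys, and put
$$M_\alpha=|V_{\alpha\sqrt N}(b)|+|V_{\alpha\sqrt N}(-b)| .$$
By $(\star)$, the run collects at most $M_\alpha$ counterexamples. Let $h=2(\alpha+3)/\sqrt N$. If $h>1$, then $M_\alpha\le2N<8(\alpha+3)^2$. So assume $h\le1$.

Write $\kappa_i=S_i/S_{N+1}$, where the $S_i$ are partial sums of independent standard exponential variables. The keys are independent of $S_{N+1}$. Since $\mathbb E(S_{N+1}-N)^2=N+2$, the event $|S_{N+1}-N|\le3\sqrt N$ has probability at least $2/3$. On this event, if $\kappa_i$ is a vertex of $b$, then
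$$S_j-S_i\ge(1-h)(j-i)\quad(i<j\le N),\qquad S_i-S_j\le(1+h)(i-j)\quad(1\le j<i).$$
These two conditions involve disjoint increments. Put
$$p_m=\mathbb P\big(S_r\ge(1-h)r\text{ for all }r\le m\big),\qquad q_m=\mathbb P\big(S_r\le(1+h)r\text{ for all }r\le m\big).$$
We obtain $\frac23\mathbb E|V_{\alpha\sqrt N}(b)|\le\sum_{i=1}^Np_{N-i}q_{i-1}$. The same bound holds for $-b$, with the two sides exchanged.

For a random walk $Y$ with continuous steps, Sparre Andersen's identity (Feller, 1971, Section XII.7) states that
$$\sum_{m\ge0}z^m\,\mathbb P(Y_1,\dots,Y_m>0)=\exp\sum_{r\ge1}\frac{z^r}{r}\mathbb P(Y_r>0).$$
With $\pi_r=\mathbb P(|S_r-r|\le hr)$, it follows that
$$\Big(\sum_mp_mz^m\Big)\Big(\sum_mq_mz^m\Big)=\frac1{1-z}\exp\sum_{r\ge1}\frac{\pi_rz^r}r .$$
The coefficient of $z^{N-1}$ is at most $\exp\sum_{r<N}\pi_r/r$. By Stirling's formula, the density of $S_r$ is at most $r^{-1/2}$. So $\pi_r\le\min(1,2h\sqrt r)$, and
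$$\sum_{r<N}\frac{\pi_r}r\le\int_0^N\min\Big(\frac1r,\frac{2h}{\sqrt r}\Big)dr=2+\ln(4h^2N).$$
Altogether, $\mathbb EM_\alpha\le3e^2\cdot4h^2N=48e^2(\alpha+3)^2\le355(\alpha+3)^2$. ∎

### A.5 Theorem 5.2

For $f\in C[0,T]$, define
$$r(a)=\max_t\,(f(t)-at)-\min_t\,(f(t)-at),\qquad W_T(f)=\min_ar(a).$$
In this proof, $F$ denotes the distribution function of $W_1(B)$. We show that it is given by (4).

**Step 1: Counting slopes.** The function $r$ is convex and tends to infinity in both directions. For all but countably many $a$, the maximum and the minimum are attained at unique times $t^+$ and $t^-$, and $r'(a)=t^--t^+$. For measurable $\psi\ge0$, substitution on the increasing branch of $r$ gives
$$\int_{W_T(f)}^\infty\psi(d)\,\mathrm dd=\int_{\mathbb R}\psi(r(a))\,(t^--t^+)^+\,\mathrm da .$$
Take $f=B$ and take expectations. The law of $(B_t-at)_{t\le T}$ has density $e^{-aB_T-a^2T/2}$ with respect to Wiener measure. Integrating this density over $a$ yields
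$$\int_0^\infty\psi(d)F(d/\sqrt T)\,\mathrm dd=\sqrt{\frac{2\pi}T}\ \mathbb E\Big[\psi(\max B-\min B)\,(t^--t^+)^+e^{B_T^2/2T}\Big], \tag{7}$$
where $t^\pm$ now belong to $B$ itself.

**Step 2: Splitting the path.** Write $(t^--t^+)^+=\int_0^T\mathbf 1\{t^+<s<t^-\}\,ds$. Let $p_s(x,y)$ be the transition density of Brownian motion killed outside $(l,u)$. Then $\partial_up$ is the density of paths with maximum $u$ that stay above $l$. Likewise, $-\partial_lp$ is the density of paths with minimum $l$ that stay below $u$.

Apply the Markov property at time $s$ and translate the minimum to zero. For almost every $d$, (7) becomes
$$F(d/\sqrt T)=\sqrt{\frac{2\pi}T}\int_0^d\!\!\int_0^de^{(x-y)^2/2T}q(T;x,y)\,dx\,dy, \tag{8}$$
where
$$q(T;x,y)=\int_0^T\!\!\int_0^d\partial_up_s(x,v)\,\big(-\partial_lp_{T-s}(v,y)\big)\,dv\,ds$$
and the derivatives are taken at $(l,u)=(0,d)$. By Brownian scaling, both sides of (8) depend only on $d/\sqrt T$. So (8) holds for $d=1$ and almost every $T$. Fix $d=1$ from now on.

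**Step 3: Laplace transform.** We transform in time against $e^{-\gamma^2T/2}$ and abbreviate $S=\sinh\gamma$, $C=\cosh\gamma$. For $x\le y$, the transform of $p$ is the Green function
$$\frac{2\sinh(\gamma(x-l))\sinh(\gamma(u-y))}{\gamma\sinh(\gamma(u-l))}.$$
Differentiating shows that $\partial_up$ and $-\partial_lp$ have the transforms
$$2\sinh(\gamma x)\sinh(\gamma y)/S^2\qquad\text{and}\qquad2\sinh(\gamma(1-x))\sinh(\gamma(1-y))/S^2 .$$
Since $\int_0^1\sinh(\gamma v)\sinh(\gamma(1-v))\,dv=(C-S/\gamma)/2$, the transform of $q$ is
$$2\sinh(\gamma x)\sinh(\gamma(1-y))\,(C-S/\gamma)/S^4 .$$
For $0<z<1$, integrate this in $x$ along both segments $y=x\pm z$ of the unit square and add. The result is
$$K(\gamma,z)=2\Big[(1-z)C\cosh(\gamma z)-\frac{\sinh(\gamma(1-z))}\gamma\Big]\frac{C-S/\gamma}{S^4}.$$
In powers $e^{-2k\gamma}$ with $k\ge1$, the functions $1/S^2$, $C/S^3$ and $C^2/S^4$ have the coefficients $4k$, $4k^2$ and $A_k=(8k^3+4k)/3$. Hence
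$$K(\gamma,z)=\sum_{k\ge1}\sum_{\sigma=\pm1}e^{-\gamma(2k+\sigma z)}\Big[(1-z)A_k-\frac{4k^2(2-z)+\sigma A_k}\gamma+\frac{4k(1+\sigma k)}{\gamma^2}\Big].$$

**Step 4: Inversion.** Put $w=T^{-1/2}$, $Q(c)=\int_c^\infty e^{-v^2/2}dv$ and $e_m=e^{-2mw^2}$. After multiplication by $\sqrt{2\pi/T}$, the inverse transforms of $e^{-\gamma c}$, $e^{-\gamma c}/\gamma$ and $e^{-\gamma c}/\gamma^2$ are
$$cw^4e^{-c^2w^2/2},\qquad w^2e^{-c^2w^2/2},\qquad wQ(cw).$$
These are non-negative and the series for $K$ converges absolutely, so we may invert term by term. Inserting the result into (8) gives $F=F_1+F_2$ almost everywhere, where
$$F_1=\sum_{k,\sigma}e_{k^2}\int_0^1e^{-\beta z}P(z)\,dz,\qquad F_2=\sum_{k,\sigma}4k(1+\sigma k)\int_0^we^{u^2/2}Q(2kw+\sigma u)\,du,$$
$$\beta=2\sigma kw^2,\qquad P(z)=A_k(1-z)(2k+\sigma z)w^4-\big(4k^2(2-z)+\sigma A_k\big)w^2 .$$
These series and their derivatives converge locally uniformly in $w>0$.

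**Step 5: Evaluating $F_1$.** Since $P$ is quadratic, the integral equals $\Pi(0)-e^{-\beta}\Pi(1)$, where $\Pi=P/\beta+P'/\beta^2+P''/\beta^3$. Substitution gives $\sum_\sigma\Pi(0)=-2\mu_k$ and $\Pi(1)=-\mu_k-\sigma\nu_k$, with
$$\mu_k=\frac{8k^2+4}3-\frac{1-k^{-2}}{3w^2},\qquad\nu_k=\frac{8k+k^{-1}}3 .$$
Using $e_{k^2}e^{-\beta}=e_{k(k+\sigma)}$ and $\mu_1-\nu_1=1$, we obtain
$$F_1=1+\sum_{k\ge1}\Big[-2\mu_ke_{k^2}+(\mu_k+\mu_{k+1}+\nu_k-\nu_{k+1})\,e_{k(k+1)}\Big].$$
Let $\lambda_m=\frac23\big(8m+4-\frac{m-1}{mw^2}\big)$. Then $2\mu_k=\lambda_{k^2}$. For $m=k(k+1)$, the second coefficient equals $\lambda_m+(1+mw^2)/(3m^2w^2)$.

**Step 6: Evaluating $F_2$.** The derivative in $w$ of the integral indexed by $(k,\sigma)$ is
$$e^{w^2/2}Q((2k+\sigma)w)-\frac\sigma w\big(e_{k^2}-e_{k(k+\sigma)}\big).$$
The $Q$-terms of $(k,+1)$ and $(k+1,-1)$ cancel, and $(1,-1)$ has coefficient zero. Therefore
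$$F_2'(w)=-\frac8w\sum_{k\ge1}\big[k^2e_{k^2}-k(k+1)e_{k(k+1)}\big].$$
The bound $Q(c)\le e^{-c^2/2}/c$ shows that $F_2(w)\to0$ as $w\to\infty$. Integrating gives
$$F_2=4\sum_{k\ge1}\big[k^2E_1(2k^2w^2)-k(k+1)E_1(2k(k+1)w^2)\big].$$
Adding $F_1$ proves (4) almost everywhere. As $F$ is right-continuous and the series is continuous, (4) holds for all $w>0$. Also $F(0)=0$, so $F$ is continuous. The term $\Gamma_1$ gives the stated tail.

**Step 7: Returning to the keys.** Interpolate the points $(\kappa_i,(i-N\kappa_i)/\sqrt N)$ linearly and map $[\kappa_1,\kappa_N]$ affinely onto $[0,1]$. Call the resulting function $Y_N$. Some line satisfies (3) exactly when $W_1(Y_N)\le2\varepsilon/\sqrt N$.

The interpolant is within $N^{-1/2}$ of the uniform empirical process, and $(\kappa_1,\kappa_N)\to(0,1)$ in probability. By Donsker's theorem, $Y_N$ converges in law to the bridge $B_t-tB_1$. The functional $W_1$ is continuous and is unchanged by adding a line. Hence $W_1(Y_N)$ converges in law to $W_1(B)$. The distribution functions converge uniformly because $F$ is continuous. ∎
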